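# Resilience without Incremental Stability: An Unbounded Size Gap between Resilient LSTMs and δISS Models in Worst-Case Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The recovery time of a long short-term memory (LSTM) network is the time its output needs to return to normal after anomalous inputs. Existing guarantees impose incremental input-to-state stability (δISS) and lose accuracy. We prove that, for worst-case error, δISS itself can have an unbounded cost, even when the plant is δISS.

For every $\varepsilon>0$ and every $N$, we construct a δISS plant with one input and one output in $[0,1]$. A one-layer LSTM with $O(1/\varepsilon)$ cells, started from zero, approximates it within $\varepsilon$ and has a guaranteed recovery time. Yet every δISS model with continuous maps and fewer than $N$ state variables has error at least $1/2-\varepsilon$, whatever its architecture and convergence rate.

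For plants that forget in $T$ steps, we also determine both costs among general continuous models. Guaranteed recovery needs at most a doubling of the state and one counter. δISS needs at most a factor $T$, and a factor of order $T$ is necessary if the number of inputs may grow with $T$. Finally, the doubling can be carried out within the LSTM architecture, for arbitrary weights.

## 1 Introduction

### 1.1 Background

A recurrent model in a control loop may keep the effect of a faulty measurement long after the fault has ended. Yoshihara et al. (2025) measure this by the *recovery time* and bound it from the weights of an LSTM. Their bound rests on a sufficient condition for δISS. They enforce the condition during training and observe that accuracy falls as the condition is tightened. As a remedy for tasks with long memory, they suggest weaker sufficient conditions.

The same issue appears elsewhere. Miller and Hardt (2019) ask whether stable recurrent models pay an intrinsic price, or whether better conditions would remove it. In system identification, the usual advice is to impose δISS on the model when the plant has this property (Bonassi et al., 2022, Remark 1).

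Linear theory supports this advice. If a linear model started from zero approximates a stable plant with finite worst-case error, then its minimal realization is stable. Stability therefore costs no additional states. For nonlinear plants with fading memory, sufficiently large stable networks reach any accuracy (Gonon and Ortega, 2021). This leaves open how their size compares with that of unconstrained networks.

### 1.2 Objective

We address two questions:

- Suppose that the plant is δISS and that we have a perfect test for δISS of the model. Can δISS then be imposed without a large loss of accuracy or a large increase in size?
- Can the recovery time be guaranteed more cheaply in another way?

The answers are no and yes. Both depend on a feature of the definition of recovery time: it compares two runs with different inputs and the *same* initial state. A model can therefore contain an autonomous clock and still recover. A δISS model cannot contain one, because its response to a periodic input converges to a response of the same period. We show that the absence of a clock can be arbitrarily expensive.

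### 1.3 Contribution

Errors below are worst-case errors over all bounded inputs and all times. Models have continuous transition and output maps, and recovery is measured from the prescribed initial state.

**Theoretical Contributions**

- A lower bound on the state dimension of δISS models that needs no assumption on the architecture, the gain or the convergence rate (Proposition 4.1).
- Single-input δISS plants that resilient LSTMs of fixed size approximate well, although δISS models of any prescribed size do essentially no better than a constant (Theorem 4.4). No relaxation of the sufficient conditions can close this gap.
- The worst-case cost of δISS for plants with memory $T$. At fixed accuracy, and with no limit on the number of inputs, it is a factor $\Theta(T)$ in state dimension (Theorem 5.1).

**Practical Contributions**

- A conversion of any LSTM into one of about twice the width, with one more layer and a data-independent recovery time of $2T$. Its output reproduces, to any prescribed accuracy, that of the original network on a window of at least $T$ recent inputs (Theorem 5.2).

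The paper is theoretical. Complete proofs are in Appendix A.

## 2 Related Work

### 2.1 Stability Conditions for LSTM

δISS was introduced by Angeli (2002) and studied in discrete time by Bayer et al. (2013). Conditions on LSTM weights were given by Terzi et al. (2021), extended to several layers by Bonassi et al. (2023), and relaxed by Yoshihara et al. (2025). Our lower bound concerns the property, so it applies to all of these conditions and to any future one.

### 2.2 Approximation by Stable Models

Universal approximation of fading-memory systems goes back to Boyd and Chua (1985). Pan et al. (2024) give metric-entropy limits for classes of such systems. Wang et al. (2024) and Song (2026) prove limitations of stable recurrences for targets whose memory decays slowly. Our plants have finite memory, and our δISS models may forget as slowly as they like.

Besselink et al. (2014) construct reduced models that preserve incremental stability. Our result shows that an accurate reduced model can exist when no incrementally stable one of comparable order does. We know of no earlier separation of this kind.

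### 2.3 Restarts and Topological Lower Bounds

Restarting a recursion to limit its memory is classical (Jazwinski, 1968). Staggered restarts appear in sliding-window algorithms (Braverman and Ostrovsky, 2007) and in the memory-reset LSTM of Zegers and Van hamme (2020). Our upper bounds use this idea, and we do not claim it as new. We also use the threshold decomposition of min–max filters (Wendt et al., 1986).

The Borsuk–Ulam theorem is a standard tool for lower bounds in approximation theory (DeVore et al., 1989). Andersson and Yehudayoff (2025) bound the memory of continuous streaming algorithms whose maps may depend on time. A bound that covers such algorithms also covers models with a clock, so it cannot give our separation. We apply the Borsuk–Ulam theorem to periodic responses, whose existence and continuity follow from δISS.

## 3 Preliminary

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$, and $\mathbf 1[\cdot]$ is an indicator. The sigmoid is $\sigma$, and $\phi=\tanh$. The letter $e$ always denotes a tolerance. Inputs lie in $\mathcal X=[0,1]^{n_x}$. Any other box is equivalent by an affine change of variables.

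### 3.2 Stability and Recovery Time

**Definition 3.1 (Model).** A *model of order $d$* consists of a closed set $S\subset\mathbb R^d$, an initial state $s_0\in S$, and continuous maps $f:S\times\mathcal X\to S$ and $g:S\to\mathbb R^{n_y}$. It evolves by
$$s(t+1)=f(s(t),x(t)),\qquad y(t)=g(s(t)).$$
A *plant* is a model that we wish to approximate. The *error* of a model with output $\hat y$ is $\sup_x\sup_{t\ge0}\|\hat y(t)-y(t)\|$, where $y$ is the plant output and both start from their initial states.

**Definition 3.2 (δISS).** A model is δISS if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two trajectories in $S$ satisfy
$$\|s_1(t)-s_2(t)\|\le\beta(\|s_1(0)-s_2(0)\|,t)+\gamma\Big(\sup_{u<t}\|x_1(u)-x_2(u)\|\Big).$$

Here $\gamma$ and $\beta(\cdot,t)$ are continuous, strictly increasing and zero at zero, $\gamma$ is unbounded, and $\beta(r,t)$ decreases to zero as $t\to\infty$. The inequality is required only on $S$, so regional δISS on a closed invariant set is included.

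**Definition 3.3 (Recovery Time; Yoshihara et al., 2025).** Let two inputs agree from some time $t_0\ge1$ on, and run the model from $s_0$ on each. The recovery time at tolerance $e$ is the least integer $u\ge0$ such that the outputs differ by at most $e$ at all times $t\ge t_0+u$. We write $T_R^*(e)$ for its supremum over all such pairs of inputs.

**Definition 3.4 (Memory).** A plant has *memory $(T,\varepsilon_0)$* if any two trajectories in $S$ with the same input have outputs within $\varepsilon_0$ of each other at all times $t\ge T$.

### 3.3 LSTM Network

An LSTM layer with input $x$ evolves by
$$c(t+1)=\sigma(z_f)\odot c(t)+\sigma(z_i)\odot\phi(z_c),\qquad h(t+1)=\sigma(z_o)\odot\phi(c(t+1)),$$
where $z_*=W_*x(t)+U_*h(t)+b_*$. Layer $l\ge2$ has input $h^{(l-1)}(t+1)$, and the output is $y(t)=U_yh^{(L)}(t)+b_y$. The networks that we construct start from the zero state. The order of an LSTM is twice its total number of cells.

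## 4 The Price of δISS

### 4.1 Lower Bound for δISS Models

Let $Q=\{\theta\in\mathbb R^N:\|\theta\|_\infty=1\}$, and let $\theta\mapsto w_\theta\in\mathcal X^\ell$ be a continuous family of input blocks of length $\ell$. We call $w_\theta w_\theta w_\theta\cdots$ the *pure* input and $w_\theta w_{-\theta}w_\theta w_{-\theta}\cdots$ the *mixed* input.

**Proposition 4.1 (Lower Bound).** Consider a plant with scalar output. Suppose that, for every $\theta\in Q$ with $\max_i\theta_i=1$, its output at all large times is at most $\delta_0$ on the pure input and at least $1-\delta_1$ on the mixed input. Then every δISS model of order less than $N$ satisfies
$$\limsup_{t\to\infty}|\hat y(t)-y(t)|\ge\tfrac12(1-\delta_0-\delta_1)$$
on one of these inputs. On one of them, its long-run mean absolute error is at least $\frac13(1-\delta_0-\delta_1)$.

*Proof sketch.* Each block has a unique fixed state $z(\theta)$, which is continuous in $\theta$. By the Borsuk–Ulam theorem, $z(\theta)=z(-\theta)$ for some $\theta$. The model then returns to the same state after every block of both inputs. See Appendix A.1. ∎

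**Remark 4.2.** The proposition remains true if δISS is replaced by the following weak echo state property: $S$ is compact, and any two trajectories driven by the same periodic input approach each other. The same holds for Theorem 4.4(ii) and for the lower bound in Theorem 5.1(ii).

### 4.2 Relay Plants

Fix integers $n,T\ge1$ and Lipschitz functions $\kappa_{ji}:\mathcal X\to[0,\infty)$ for $0\le j<i\le n$. The *relay plant* has state $a\in[0,1]^n$, initial state $(1,\dots,1)$, and dynamics
$$a_i(t+1)=\min\Big\{1,\ \frac1T+\min\Big(a_i(t),\ \min_{0\le j<i}\max\{a_j(t),\kappa_{ji}(x(t))\}\Big)\Big\},\tag{1}$$
where $a_0\equiv0$. One may regard $a_i$ as the age of the latest message at node $i$. Node $0$ is the source, and the input controls the quality of the links.

**Proposition 4.3 (Stability of Relay Plants).** Let $L_\kappa$ be a common Lipschitz constant of the $\kappa_{ji}$ in the maximum norm. Any two trajectories of (1) satisfy
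$$\|a(t)-\tilde a(t)\|_\infty\le\exp(1-t/T)\,\|a(0)-\tilde a(0)\|_\infty+L_\kappa\sup_{u<t}\|x(u)-\tilde x(u)\|_\infty .$$
For $t\ge T$, the state $a(t)$ does not depend on $a(0)$. Thus the plant is δISS and has memory $(T,0)$.

*Proof sketch.* In the coordinates $\exp(-a_i)$, the update is a strict contraction. Finite memory follows from the evolution of the level sets of $a$. See Appendix A.2. ∎

### 4.3 Separation for LSTM

**Theorem 4.4 (Unbounded Price of δISS).** Let $K\ge4$ and $N\ge2$ be integers, and put $n=K^2N$ and $T=3K^3N^2$. Consider the relay plant with scalar input $x\in[0,1]$ and
$$\kappa_{ji}(x)=\max\Big\{\frac{nx-j}{K},\ i-nx\Big\},\qquad y=1-\frac1n\sum_{i=1}^na_i .\tag{2}$$
This plant is δISS, has memory $(T,0)$, and has output in $[0,1]$. Moreover:

(i) There is a one-layer LSTM with $5K+1$ cells, whose weights and biases are at most $T^9$ in absolute value, that has error at most $5/K$. It satisfies
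$$T_R^*\big(\exp(-mT^3)\big)\le mT\qquad\text{for all integers } m\ge1 .$$

(ii) Every δISS model of order less than $N$ has error at least $\frac12-\frac3{2K}$. There is also a periodic input on which its long-run mean absolute error is at least $\frac13-\frac1K$.

*Proof sketch.* Each level set of $a$ is an interval. Its endpoint follows the input upward and ignores jumps that are too large. The LSTM tracks $K$ of these endpoints and restarts them in turn by a clock.

For (ii), the blocks are ramps, and $\theta_i=1$ cuts a gap in the $i$-th segment of the ramp. The pure input stops every endpoint at a gap. In the mixed input, each segment is intact in one of any two consecutive blocks, so most endpoints pass. See Appendix A.4. ∎

**Remark 4.5.**

(i) The constant output $1/2$ has error at most $1/2$. With $K=50$, an LSTM with 251 cells has error at most $0.1$, while every δISS model of order less than $N$ has error at least $0.47$. Here $N$ is arbitrary.

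(ii) Part (ii) covers every LSTM with fewer than $N/2$ cells that is δISS on a closed invariant set containing its initial state. This includes the networks certified by Yoshihara et al. (2025, Theorem 4.2), at any depth and any level of their refinement.

(iii) The bound $N$ is optimal up to the factor $K^2$, since the plant is a δISS model of itself.

## 5 Recovery Time without δISS

### 5.1 General Models

**Theorem 5.1 (Costs of Recovery and of δISS).**

(i) Suppose that a plant with memory $(T,\varepsilon_0)$ has a model of order $d$ with error at most $\varepsilon$. Then it has a model of order $2d+1$ with $T_R^*(0)\le2T$, and it has a δISS model of order $Td$. Both have error at most $\varepsilon+\varepsilon_0$.

(ii) Let $K\ge3$, $N\ge2$ and $T=KN$. There is a δISS plant of order $N$, with $N$ inputs, output in $[0,1]$ and memory $(T,0)$, with the following properties. It has a model of order $K+1$ with error at most $1/K$ and $T_R^*(0)\le T$. Every δISS model of order less than $N$ has error at least $1/2-1/K$.

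For fixed $K\ge5$, the ratio of orders forced by (ii) is at least $T/(K(K+1))$. So the factor $T$ in (i) is optimal up to a constant that depends on the accuracy.

*Proof sketch.* For (i), we run either two copies restarted by a clock, or one copy for each age from $1$ to $T$. For (ii), we use a relay plant in which each input controls one link. See Appendix A.5. ∎

### 5.2 LSTM with a Prescribed Recovery Time

For a given LSTM, let $y_u(t)$ be its output at time $t$ when it is started from zero at time $\max\{0,t-u\}$.

**Theorem 5.2 (Conversion of an Arbitrary LSTM).** Consider an LSTM with $L$ layers of $n_c$ cells and arbitrary weights. Let $T\ge2$ be an integer and $\eta\in(0,1)$. There is an LSTM with $L$ layers of $2n_c+5$ cells, followed by one layer of $2n_y$ cells, whose output satisfies
$$\|\hat y(t)-y_{T+(t\bmod T)}(t)\|\le\eta\qquad\text{for all inputs and all }t,$$
and for which $T_R^*(\eta^m)\le2mT$ for all integers $m\ge1$.

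*Proof sketch.* Clock cells close the forget and input gates of two copies alternately. The last layer selects the older copy. See Appendix A.6. ∎

## 6 Proposal

**Aim.** Guarantee a recovery time without constraining the trained weights.

**Method.** Train without a stability penalty. Choose $T$ so that the network, started from zero, is accurate on validation windows of lengths $T$ to $2T-1$. Then apply Theorem 5.2. In a digital implementation, an integer counter and exact resets give recovery within $2T$ steps at tolerance zero.

**Use case.** The method applies when the specification concerns anomalous inputs and the clock can be trusted. Data determine only the accuracy. The bound on recovery time holds for all inputs.

## 7 Discussion

- The lower bounds concern worst-case inputs, and the unfavorable periodic input depends on the model. They say nothing about the mean error under a fixed noisy input distribution, where a model might derive restart times from the noise.
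- The plants are designed to exhibit the separation. We do not claim that the loss observed on any particular benchmark has this cause, or that gradient descent finds our networks.
- The recovery guarantees do not cover corruption of the clock. Observer and predictive-control results that assume δISS, such as those of Terzi et al. (2021), do not automatically apply to these networks.
- For a single input and fixed accuracy, the worst-case factor lies between order $\sqrt T$ (Theorem 4.4) and $T$ (Theorem 5.1). Its exact growth remains open.

# Appendix

## A Proofs

### A.1 Proof of Proposition 4.1 and Remark 4.2

We use the theorem of Borsuk (1933): a continuous map from the sphere $S^{N-1}$ to $\mathbb R^d$, with $d<N$, takes the same value at some pair of antipodal points. It applies to $Q$ by radial projection. The first two steps below are the known entrainment property of δISS systems (cf. Angeli, 2002), which we prove for completeness.

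**Fixed states.** Let $F=F_\theta:S\to S$ be the map obtained by reading $w_\theta$. By δISS,
$$\|F^js-F^js'\|\le\beta(\|s-s'\|,j\ell).$$
Choose $m$ with $\beta(1,m\ell)\le1/2$. Since $\|F^{j+m}s_0-F^js_0\|\to0$, some $b=F^js_0$ satisfies $\|F^mb-b\|\le1/2$. Then $F^m$ maps the intersection of $S$ with the closed unit ball around $b$ into itself.

Hence $(F^{im}b)_i$ has a limit point $z\in S$. Since $\|F(F^{im}b)-F^{im}b\|\to0$, we have $Fz=z$. The displayed inequality shows that this fixed point is unique. Call it $z(\theta)$.

**Continuity.** Compare the pure inputs for $\theta$ and $\theta'$, started from $z(\theta)$ and $z(\theta')$. Letting the number of blocks tend to infinity in Definition 3.2 gives
$$\|z(\theta)-z(\theta')\|\le\gamma\Big(\max_{u\in[\ell]}\|w_\theta(u)-w_{\theta'}(u)\|\Big).$$
So $z$ is continuous.

**A common fixed state.** By Borsuk's theorem, there is $\theta\in Q$ with $z(\theta)=z(-\theta)=:z$. Replacing $\theta$ by $-\theta$ if necessary, we may assume $\max_i\theta_i=1$.

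For $0\le j<\ell$, let $g_j$ be the model output after reading the first $j$ entries of $w_\theta$ from $z$. On both the pure and the mixed input, the trajectory from $z$ returns to $z$ after every block. The trajectory from $s_0$ approaches this trajectory. Thus, as $m\to\infty$,

- $\hat y(m\ell+j)\to g_j$ on the pure input;
- $\hat y(2m\ell+j)\to g_j$ on the mixed input.

The upper limits of the two errors are therefore at least $g_0-\delta_0$ and $1-\delta_1-g_0$. One of these numbers is at least $(1-\delta_0-\delta_1)/2$.

Let $\bar g$ be the mean of the $g_j$, and let $E_p$ and $E_m$ be the lower limits of the time-averaged absolute errors. Then $E_p\ge\bar g-\delta_0$ and $2E_m\ge1-\delta_1-\bar g$. Adding these gives $\max\{E_p,E_m\}\ge(1-\delta_0-\delta_1)/3$.

**The remark.** Under its hypothesis, $\|F^{j+1}s_0-F^js_0\|\to0$. Compactness gives a fixed point, and the hypothesis makes it unique. The map $\theta\mapsto z(\theta)$ has a closed graph and takes values in a compact set, so it is continuous. The rest of the proof is unchanged, because both inputs are periodic. ∎

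### A.2 Proof of Proposition 4.3

Put $p_i=\exp(-a_i)$. Then (1) becomes
$$p_i(t+1)=\max\Big\{\exp(-1),\ \exp(-1/T)\max\Big(p_i(t),\ \max_{j<i}\min\{p_j(t),\exp(-\kappa_{ji}(x(t)))\}\Big)\Big\}.$$
Minima and maxima are 1-Lipschitz in the maximum norm. For a common input, this update is therefore a contraction with factor $\exp(-1/T)$. On $[0,1]$, the derivative of $\exp(-a)$ has absolute value between $\exp(-1)$ and $1$. This gives the first term of the estimate.

For different inputs, (1) gives
$$\|a(t+1)-\tilde a(t+1)\|_\infty\le\max\{\|a(t)-\tilde a(t)\|_\infty,\ L_\kappa\|x(t)-\tilde x(t)\|_\infty\}.$$
For a common initial state, this yields the second term. The triangle inequality combines the two.

For $\alpha\in[0,1)$, define the level set $I(t,\alpha)=\{0\le i\le n:a_i(t)\le\alpha\}$. From (1),
$$I(t,\alpha)=\{0\}\qquad\text{if }t\ge1\text{ and }\alpha<1/T.\tag{3}$$
For $0\le\alpha<1-1/T$, we also have
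$$I(t+1,\alpha+1/T)=I(t,\alpha)\cup\{i:\kappa_{ji}(x(t))\le\alpha\text{ for some }j<i\text{ with } j\in I(t,\alpha)\}.\tag{4}$$
Let $t\ge T$ and $m=\lfloor\alpha T\rfloor\le T-1$. Then $I(t-m,\alpha-m/T)=\{0\}$ by (3), and $m$ applications of (4) determine $I(t,\alpha)$ from the inputs alone. The level sets determine $a(t)$. ∎

**Fronts.** From the prescribed initial state, $I(0,\alpha)=\{0\}$. In both plants used below, (3) and (4) show by induction that $I(t,\alpha)=\{0,\dots,X(t,\alpha)\}$ for an integer $X(t,\alpha)$. We call this integer the *front* at level $\alpha$.

Set $X(t,\alpha)=0$ for $\alpha<0$ and $X(t,\alpha)=n$ for $\alpha\ge1$. Then $X$ is nondecreasing in $\alpha$, and $X(t+1,\alpha+1/T)\ge X(t,\alpha)$ for every real $\alpha$. To *follow a front* means to raise its level by $1/T$ at each step.

### A.3 Programmed Cells and Clocks

Fix a large number $M$. Let $\lambda,\lambda',\lambda''$ be affine functions of the input and hidden state of a layer. The cell *programmed by* $(\lambda,\lambda',\lambda'')$ has
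$$z_f=-M,\qquad z_c=\lambda/M,\qquad z_i=M\lambda',\qquad z_o=M\lambda''.$$
We use the scaled variables $\hat c=Mc$ and $v=Mh$, and we call $v$ the *value* of the cell. With $\phi_M(u)=M\phi(u/M)$,
$$\hat c(t+1)=\sigma(-M)\hat c(t)+\sigma(M\lambda')\phi_M(\lambda),\qquad v(t+1)=\sigma(M\lambda'')\phi_M(\hat c(t+1)).\tag{5}$$
From the zero state, $|\hat c(t)|\le2M$ for all $t$. The function $\phi_M$ is 1-Lipschitz, and $|\phi_M(u)-u|\le|u|^3/(3M^2)$.

**Lemma A.1 (One Step).** Let $B\ge9$ and $M\ge(B+1)^3$. Suppose that at time $t$ we have $|\lambda|\le B$ and $|\lambda''|\ge1/4$, and that either $\lambda'=\lambda$ or $|\lambda'|\ge1/4$. Then
$$\big|v(t+1)-\lambda\,\mathbf 1[\lambda'>0]\,\mathbf 1[\lambda''>0]\big|\le2/M .$$

*Proof.* Since $M\ge1000$, we have $2M\exp(-M/4)\le1/(10M)$. The forget term in (5) is thus at most $1/(10M)$. Replacing $\phi_M(\lambda)$ by $\lambda$ costs at most $1/(3M)$. Replacing the input gate by its indicator costs at most $|\lambda|\exp(-M|\lambda'|)$, which is at most $1/(2M)$ in either case.

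So $\hat c(t+1)$ is within $1/M$ of $\lambda\mathbf 1[\lambda'>0]$, and $|\hat c(t+1)|\le B+1$. The second equation of (5) adds at most $1/(3M)+(B+1)\exp(-M/4)\le1/M$. ∎

**Lemma A.2 (Clock).** Let $D\ge2$ and $0\le p<D$ be integers, let $\tau(t)=(t+p)\bmod D$, and let $M\ge\max\{1000,(D+2)^3\}$. Use a *start-up cell* $v_*$ programmed by $(1,1,1)$ and a *counter cell* $v_\tau$ programmed by
$$(\hat\tau+1,\ 1,\ D-\tfrac32-\hat\tau),\qquad\text{where }\hat\tau=v_\tau+p(1-v_*).$$
Then $|\hat\tau(t)-\tau(t)|\le2D^2/M\le1/4$ for all $t$. These cells do not depend on the input, and several counters can share one start-up cell.

*Proof.* Lemma A.1 gives $|v_*(t)-1|\le2/M$ for $t\ge1$. We prove by induction that $|\hat\tau-\tau|\le2D(\tau+1)/M$. At time $0$, we have $\hat\tau=p=\tau$.

If the bound holds at time $t$, then $D-\frac32-\hat\tau$ is at least $1/4$ when $\tau\le D-2$, and at most $-1/4$ when $\tau=D-1$. Apply Lemma A.1 with $B=\max\{9,D+1\}$. Then $\hat\tau(t+1)$ equals $\hat\tau(t)+1$ in the first case and $0$ in the second, up to an error $2(1+p)/M\le2D/M$. ∎

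### A.4 Proof of Theorem 4.4

Write $r(t)=nx(t)\in[0,n]$. The costs in (2) are nonnegative because $i>j$, so Proposition 4.3 applies.

In (4), the best choice of $j$ for reaching a new node is the current front. Thus, for $0\le\alpha<1-1/T$ and $X=X(t,\alpha)$,
$$X(t+1,\alpha+1/T)=\begin{cases}\max\{X,\lfloor r(t)+\alpha\rfloor\}&\text{if }r(t)-X\le K\alpha,\\X&\text{otherwise.}\end{cases}\tag{6}$$
Also,
$$y(t)=\frac1n\int_0^1X(t,\alpha)\,d\alpha.\tag{7}$$

**Step 1: The lower bound.** Take blocks of length $\ell=n$. For $u\in[n]$, define
$$n\,w_\theta(u)=\begin{cases}u-(\theta_i)_+\big(u-(i-1)K\big)&\text{if }(i-1)K<u\le iK\text{ for some } i\in[N],\\u&\text{if }u>NK.\end{cases}$$
This family is continuous and takes values in $[0,1]$.

Suppose $\theta_i=1$. Every value $r$ of the pure input satisfies $r\le(i-1)K$ or $r\ge iK$. Consider a front $X\le(i-1)K$ at a level $\alpha<1$. Values of the first kind cannot move it beyond $(i-1)K$. Values of the second kind are ignored, because $r-X\ge K>K\alpha$. Every front at a level below $1$ starts at $0$, so (7) gives $y(t)\le NK/n=1/K$.

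Now consider the mixed input, and follow a front whose level stays in $[1/K,1)$. If $X\ge u-1$ and the next value is $r=u$, then (6) moves the front to at least $u$.

For each $i$, one of any two consecutive blocks has a nonpositive $i$-th parameter. That block contains $(i-1)K+1,\dots,iK$ in order. It therefore moves a front that is at least $(i-1)K$ to at least $iK$. When $i=N$, the rest of the same block moves the front to $n$. Hence $2N$ consecutive complete blocks bring the front to $n$.

Any $3Nn=T/K$ consecutive steps contain $2N$ such blocks. So $X(t,\alpha)=n$ for $t\ge T/K$ and $\alpha\ge2/K$, and then $y(t)\ge1-2/K$. Proposition 4.1 with $\delta_0=1/K$ and $\delta_1=2/K$ proves (ii).

**Step 2: Tracking one front.** For $0\le\zeta\le K$, put
$$\psi(u;\zeta)=u_+-\big((K+1)u-K\zeta\big)_++K(u-\zeta)_+=\max\{0,\min\{u,K(\zeta-u)\}\}.$$
Then $0\le\psi\le u_+$. Moreover, $\psi=0$ for $u\ge\zeta$, and $\psi=u_+$ for $u\le\zeta-1$.

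Let $\tau(t)=(t+p)\bmod T$ and $\alpha=\tau(t)/T$. Suppose that $q(0)=0$ and
$$q(t+1)=\mathbf 1[\tau(t)\le T-2]\,\big(q(t)+\psi(r(t)-q(t);K\alpha)\big)+\xi(t),\qquad|\xi(t)|\le1/T.\tag{8}$$
We claim that, with $\nu=1+(\tau(t)+1)/T\le2$,
$$X(t,\alpha-3/K)-\nu\le q(t)\le X(t,\alpha+2/K)+\nu.\tag{9}$$
At time $0$ and just after a reset, the left front is $0$ and $|q|\le1/T$, so (9) holds.

For any other step, let $X_-$ and $X_+$ be the two fronts in (9), and let $X_-'$ and $X_+'$ be their successors. Put $q'=q+\psi(r-q;K\alpha)$. It suffices to prove $X_-'-\nu\le q'\le X_+'+\nu$, because $\nu$ grows by $1/T$, which absorbs $\xi$.

*Upper inequality.* If $\psi=0$, it follows from $X_+'\ge X_+$. If $\psi>0$, then $q'\le r$ and $r-q<K\alpha$. Hence $r-X_+<K(\alpha+2/K)$. Either the new level is at least $1$ and $X_+'=n\ge r$, or (6) gives $X_+'>r-1$. In both cases $q'\le X_+'+1$.

*Lower inequality.* If $X_-'=X_-$, it follows from $q'\ge q$. If $X_-'>X_-$, then $\alpha-3/K\ge0$ by (3), and (6) applies. It gives $r-X_-\le K\alpha-3$ and $X_-'<r+1$. Then $r-q\le K\alpha-1$, so $q'=\max\{q,r\}>X_-'-1$.

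This proves (9). In particular, $-2\le q(t)\le n+2$.

**Step 3: The network.** Put $M=T^4$, and note that $T\ge192$. Use one start-up cell and $K$ counters of period $T$, with phases $jT/K$ for $0\le j<K$.

Attach four cells $v_1,\dots,v_4$ to counter $j$. Write $q_j=v_1+v_2-v_3+v_4$ and $\hat\zeta=K\hat\tau_j/T$, and program these cells by
$$\lambda_1=q_j,\qquad\lambda_2=r-q_j,\qquad\lambda_3=(K+1)(r-q_j)-K\hat\zeta,\qquad\lambda_4=K(r-q_j-\hat\zeta).$$
Take $\lambda_1'=1$, and $\lambda_i'=\lambda_i$ for $i=2,3,4$. For all four cells, take $\lambda''=T-\frac32-\hat\tau_j$. The output is
$$\hat y=\frac1{Kn}\sum_jq_j .$$

There are $5K+1$ cells. As functions of $x$ and the values $v$, all the affine forms have coefficients and constants bounded by $T$. The actual weights and biases are therefore bounded by $TM^2=T^9$.

If (9) holds for $q_j$ at time $t$, then
$$|\lambda_i|\le(K+1)(n+K+2)\le2Kn\le T.$$
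Lemma A.2 gives $|\hat\zeta-K\tau_j/T|\le2KT/M$ and $|\lambda''|\ge1/4$. By Lemma A.1 with $B=T+1$, the variable $q_j$ obeys (8) at this step with
$$|\xi(t)|\le(8+4K^2T)/M\le1/T.$$
Step 2 then gives (9) at time $t+1$. By induction, (9) holds for every $j$ and $t$.

**Step 4: Accuracy.** Fix $t$, and put $G(\alpha)=X(t,\alpha)/n$. This function is nondecreasing and takes values in $[0,1]$. Exactly one of the numbers $\tau_j(t)/T$ lies in each interval $[i/K,(i+1)/K)$, for $0\le i<K$. By (9),
$$\frac1K\sum_{i=0}^{K-1}G\Big(\frac{i-3}K\Big)-\frac2n\le\hat y(t)\le\frac1K\sum_{i=0}^{K-1}G\Big(\frac{i+3}K\Big)+\frac2n.$$
By (7), the average on the left is at least $\int_{-4/K}^{1-4/K}G\ge y(t)-4/K$. The average on the right is at most $\int_{3/K}^{1+3/K}G\le y(t)+3/K$. Since $2/n\le1/K$, the error is at most $5/K$.

**Step 5: Recovery.** Consider two inputs that agree from time $t_0\ge1$ on. The clocks, and hence all output gates, are identical in the two runs.

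Fix $j$. Let $\Delta(t)\le4M$ be the largest difference between the runs in the four variables $\hat c(t)$ attached to counter $j$. Let $o(t)$ be the output gate that produced their values at time $t$. The values differ by at most $o(t)\Delta(t)$. If $\tau_j(t)=0$, then $o(t)\le\exp(-M/4)$.

For $t\ge t_0$, each $\lambda_i$ differs by at most $4(K+1)o(t)\Delta(t)$. The maps $u\mapsto\sigma(M)\phi_M(u)$ and $u\mapsto\sigma(Mu)\phi_M(u)$ are 2-Lipschitz, because $|u|\sigma'(u)\le1$. So (5) gives
$$\Delta(t+1)\le\big(\exp(-M)+8(K+1)o(t)\big)\Delta(t).$$
The factor is always at most $T$. When $\tau_j(t)=0$, it is at most $T\exp(-M/4)$.

Let $m=\lfloor(t-t_0)/T\rfloor\ge1$. Between $t_0$ and $t$ there are at most $2mT$ steps, and at least $m$ of them have $\tau_j=0$. Therefore
$$\Delta(t)\le4T^4\,T^{2mT}\exp(-mT^4/4)\le\exp(-mT^3).$$
The outputs differ by at most $4/n\le1$ times this bound. This proves (i). ∎

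### A.5 Proof of Theorem 5.1

**Part (i).** Start the given model from $s_0$ at time $t-u\ge0$, where $u\ge T$. Its output at time $t$ is within $\varepsilon$ of the output of the plant restarted at time $t-u$. That output is within $\varepsilon_0$ of $y(t)$. A copy that has run since time $0$ has error at most $\varepsilon$.

For the first model, keep the counter $t\bmod2T$ and two copies, both initially in state $s_0$. Assign them the ages $t\bmod2T$ and $(t+T)\bmod2T$. Set a copy to $s_0$ whenever its age returns to $0$, and output the copy whose age is at least $T$.

The maps are continuous on the closed set $\{0,\dots,2T-1\}\times S\times S$. The error is at most $\varepsilon+\varepsilon_0$ by the observation above. The state at time $t$ depends only on $t$ and the last $2T-1$ inputs, so $T_R^*(0)\le2T$.

For the second model, take states $s_1,\dots,s_T$, all initially equal to $s_0$, with
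$$s_1(t+1)=f(s_0,x(t)),\qquad s_{i+1}(t+1)=f(s_i(t),x(t)),\qquad\hat y=g(s_T).$$
Then $s_T(t)$ is the state obtained from $s_0$ by reading the last $\min\{t,T\}$ inputs. So the error is at most $\varepsilon+\varepsilon_0$.

Restrict $s_i$ to the compact set of states reachable from $s_0$ in at most $i$ steps. The product of these sets is invariant. For $t\le T$, the state at time $t$ is a uniformly continuous function of the initial state and the inputs. Let $\omega\in\mathcal K_\infty$ be a common modulus of continuity for these finitely many functions. For $t\ge T$, the state is a fixed function of the last $T$ inputs alone. Thus δISS holds with $\beta(r,t)=2^{T-t}\omega(r)$ and $\gamma=\omega$.

**Part (ii).** Take the relay plant with $n=N$, $\kappa_{i-1,i}(x)=x_i$, all other costs equal to $1$, and $y=1-a_N$. By (4), a front $X<N$ at level $\alpha\in[0,1-1/T)$ advances by one if $x_{X+1}\le\alpha$, and otherwise stays. Moreover,
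$$y(t)=\int_0^1G(\alpha)\,d\alpha,\qquad\text{where } G(\alpha)=\mathbf 1[X(t,\alpha)=N].$$

For the lower bound, use the blocks $w_\theta=((\theta_i)_+)_{i\in[N]}$ of length one. If $\theta_i=1$, no front at a level below $1$ reaches node $i$ on the pure input, so $y=0$.

On the mixed input, each component vanishes at least once in any two consecutive steps. So each front reaches $N$ within $2N$ steps, and $y(t)\ge1-2N/T=1-2/K$ for $t\ge2N$. Proposition 4.1 gives error at least $1/2-1/K$.

For the upper bound, keep the counter $t\bmod T$ and variables $q_0,\dots,q_{K-1}\in[0,N]$, initially zero. Put $\tau_j=(t+jN)\bmod T$. Reset $q_j$ to zero when $\tau_j=T-1$. Otherwise, replace it by
$$\max\Big\{q_j,\ \max_{i\in[N]}\ i\cdot\min\{1,\ (1+\tau_j-Tx_i)_+,\ (q_j-i+2)_+\}\Big\}.$$
We claim that
$$X(t,\tau_j/T)\le q_j(t)\le X(t,(\tau_j+1)/T).$$
This holds at time $0$ and after each reset. If the lower front advances to $i$, then $Tx_i\le\tau_j$ and $q_j\ge i-1$, so the $i$-th term equals $i$.

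Let $X_+$ be the upper front. If its new level is $1$, there is nothing to prove. Otherwise, the terms with $i\le X_+$ are at most $X_+$, and those with $i\ge X_++2$ vanish. The term with $i=X_++1$ is positive only if $x_i<(\tau_j+1)/T$, and then the upper front advances too. This proves the claim.

Set $\hat y=\frac1K\sum_j(q_j-N+1)_+$. Both $y$ and $\hat y$ lie between
$$\frac1K\sum_{i=0}^{K-1}G(i/K)\qquad\text{and}\qquad\frac1K\sum_{i=1}^KG(i/K),$$
which differ by at most $1/K$. The state depends only on $t$ and the last $T-1$ inputs, so $T_R^*(0)\le T$. ∎

### A.6 Proof of Theorem 5.2

Put $D=2T$. We choose a reset strength $R$ first and then $M\ge2R$, with $M$ large enough for Lemmas A.1 and A.2. Below, $C\ge1$ denotes constants that depend only on the original network and on $T$.

**Construction.** Each of the first $L$ layers contains a start-up cell and two counters of period $D$, with phases $0$ and $T$. For each counter, add a cell with value $\pi$, programmed by
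$$(1,\ \hat\tau-D+\tfrac52,\ D-\tfrac32-\hat\tau).$$
Lemmas A.1 and A.2 give $|\pi(t)-\mathbf 1[\tau(t)=D-1]|\le2/M$ for $t\ge1$. This also holds at $t=0$, since $T\ge2$.

Each counter controls one copy of the original network. In every layer of that copy, we add $-R\pi(t)$ to $z_f$ and $z_i$. These layers thus have $2n_c+5$ cells.

For each copy and each output component, the last layer has one programmed cell. Its form $\lambda$ is that component of $U_yh^{(L)}(t+1)$ for the copy. Its other forms are $\lambda'=1$ and $\lambda''=\hat\tau(t+1)-T+\frac12$, where the counter is read from layer $L$. The output is $b_y$ plus the sum of the two vectors of values.

**One step of a copy.** We have $|h|\le1$ and $-R\pi\le1$. So the forget gates are bounded away from $1$, uniformly in $R$ and $M$. There is therefore a compact box, independent of $R$ and $M$, that contains zero and is invariant for both a copy and the original network. On this box, the following hold.

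1. The one-step map of a copy is $C$-Lipschitz in the state, since the added term does not depend on that state.
2. If $\tau\ne D-1$, this map is within $CR/M$ of the original one-step map.
3. If $\tau=D-1$, this map and its derivative with respect to the state are bounded by $C\exp(-R/2)$.

To see the third statement, note that $\pi\ge1/2$ and $\sigma'\le\sigma$. So the forget gates, the input gates and their derivatives are at most $C\exp(-R/2)$ in every layer. The same bound then holds for the new $c$ and its derivative, and hence for the new $h=\sigma(z_o)\odot\phi(c)$ and its derivative.

**Accuracy.** Fewer than $D$ steps have passed since the last reset of a copy, or since time $0$. Its state is therefore within $C(\exp(-R/2)+R/M)$ of the state of the original network started from zero at that moment.

Exactly one counter satisfies $\tau(t)\ge T$, and its value is $T+(t\bmod T)$. By Lemma A.1, the last layer selects this copy with an additional error of at most $C/M$. The total is at most $\eta$ if $R$ is large and then $M$ is large. At $t=0$, both outputs equal $b_y$.

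**Recovery.** Let two inputs agree from time $t_0$ on, and put $m(t)=\lfloor(t-t_0)/D\rfloor$. The clocks are identical in the two runs, and any $D$ consecutive steps contain a reset of each copy. By statements 1 and 3, the states of a copy in the two runs differ by at most $C\mu^{m(t)}$, where $\mu=C\exp(-R/2)$. Take $R$ large enough that $\mu<1$.

Let $\Delta(t)\le4M$ be the largest difference in the variables $\hat c$ of the last layer. By (5),
$$\Delta(t+1)\le\exp(-M)\Delta(t)+C\mu^{m(t+1)}\qquad(t\ge t_0).$$
Take $M$ so large that $\exp(-M)\le\mu/2$ and $4M\exp(-M)\le1$. Induction then gives $\Delta(t)\le C\mu^{m(t)}$ for $t>t_0$, with a larger constant $C$.

The output gates of the last layer agree in the two runs, so the outputs also differ by at most $C\mu^{m(t)}$. Choose $R$ so that $C\mu\le\eta$. The difference is then at most $\eta^{m(t)}$ whenever $m(t)\ge1$. Hence $T_R^*(\eta^m)\le mD=2mT$. ∎
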